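# On the Suboptimality of the Posterior Vote in Unsupervised Domain Adaptation: Excess Risk and VC Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Dong, Liu and Mao model unsupervised domain adaptation by a prior $\pi$ that couples the source distribution, the target distribution and the classifier. The learner they identify as optimal takes a majority vote under the posterior of the classifier. With a finite target sample this vote need not be optimal, because the test input is itself evidence about the classifier. We ask how much it loses. At a single sample size it can have risk near $1$ while the optimal risk is near $0$, even for classifiers of VC dimension three. We prove that no prior can sustain such a loss. Averaged over the target sample sizes $n<N$, the largest excess risk over all priors on classes of VC dimension $d\le N$ is, up to absolute constants,
$$\sqrt{d/N}\;\cdot N^{-\Theta(1/d)}.$$
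The rate is therefore $\Theta(\sqrt{d/N})$ when $d\ge\log N$, and polynomially faster than $N^{-1/2}$ for every fixed $d$. No regularity of the prior is assumed. The proof uses exchangeability to charge the reversals of the vote at the test input to martingales at earlier sample points.

## 1 Introduction

In unsupervised domain adaptation (UDA), unlabeled target data help most when the target distribution says something about the labels. Dong, Liu and Mao (2025) express this through a *UDA class*, a distribution $\pi$ over triples $(p,q,f)$ of source distribution, target distribution and classifier. They compute the posterior of $f$, aggregate it into a soft classifier, and harden the result. We call this learner the *posterior vote*. Their Theorem 1 states that it is optimal.

The vote does minimize their sample-wise risk, and it is optimal when $q$ is known. However, their Lemma 1, which passes from sample-wise to overall risk, replaces $f$ by an independent posterior draw while still drawing the test input from the true $q$. At finite sample sizes this removes the coupling between $q$ and $f$. The Bayes rule must also condition on the test input, as is familiar from Bayesian semi-supervised learning (Seeger, 2001; Liang et al., 2007).

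The vote remains attractive. It uses one posterior over classifiers, whereas the Bayes rule updates the joint posterior of $(q,f)$ for every test input. This paper asks: *how far from optimal can the posterior vote be?*

We know of no earlier answer. Haussler et al. (1994) bound Bayesian learning curves by the VC dimension for every prior, but their inputs are independent of the classifier, so the vote is optimal. Ben-David and Urner (2012) and Göpfert et al. (2019) study the minimax value of unlabeled data. Uniform convergence does not apply directly, since majority votes over a VC class can have infinite VC dimension. Margin arguments (Schapire et al., 1998) do apply, but lose a factor of two in the risk. For a finite class $\mathcal H$, the entropy argument of Russo and Van Roy (2016) gives an average excess risk of $O(\sqrt{\log|\mathcal H|/N})$. We obtain a faster power of $N$, and obtain it for every VC class.

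Our contributions are the following.

- At a single sample size $n$, the vote is within a factor of two of the optimal risk at size $n-1$, up to $O(\sqrt{d/n})$. Both the factor and the shift are necessary.
- We prove upper and lower bounds of the form $\sqrt{d/N}\,N^{-\Theta(1/d)}$ on the average excess risk, uniformly in $d$ and $N$.
- The vote is asymptotically optimal on average, uniformly over priors, exactly when the VC dimension is finite.
- We give lower bounds for linear separators and thresholds. Even for thresholds, the cumulative excess risk can grow polynomially.

We do not determine the exact exponent for fixed $d$. All proofs are in the Appendix, which begins with a table of notations.

## 2 Problem Formulation

Labels are $\pm1$, $\operatorname{sgn}0=1$, and logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line. Subscripts indicate dependence on a parameter.

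A class $\mathcal H$ of classifiers on $\mathcal X$ is assumed to be jointly measurably parametrized by a standard Borel space, and to have a countable subclass of which every member is a pointwise limit. These conditions are automatic for finite $\mathcal X$, and all our lower bounds use finitely many points.

**Model of Nature.** Nature draws $(P,Q,F)\sim\pi$. We say that $\pi$ is *on* $\mathcal H$ if $F\in\mathcal H$ almost surely. Given the triple, Nature draws a source sample $Z$ of $m$ points from $P$, labeled by $F$, and independently draws $X_1,X_2,\ldots$ i.i.d. from $Q$. Write $S_n=(Z,X_1,\dots,X_n)$. The source size $m$ is arbitrary and fixed. None of our bounds depends on it.

**Model of Learner.** A learner $\mathscr A_{m,n}$ knows $\pi$, observes $S_n$, and returns a possibly random classifier $g$, which need not belong to $\mathcal H$. Let $\rho_n$ be the posterior of $F$ given $S_n$. By exchangeability we may take it to be symmetric in $X_1,\dots,X_n$. Define the *posterior margin*
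$$M_n(x)=\int h(x)\,\rho_n(dh).$$
The posterior vote $\mathscr V_{m,n}$ returns $\operatorname{sgn}M_n$. This is the classifier $(\rho^{\rm A})^{\rm H}$ of Dong et al.

**Performance Metrics.** The overall target domain risk is $R(\mathscr A_{m,n})=\Pr(g(X_{n+1})\ne F(X_{n+1}))$, and $R^*_{m,n}$ is its minimum over learners. The *excess risk* of the vote and its average are
$$\mathcal E_n(\pi)=R(\mathscr V_{m,n})-R^*_{m,n},\qquad \bar{\mathcal E}_N(\pi)=\frac1N\sum_{n=0}^{N-1}\mathcal E_n(\pi).$$
Let $W(d,N)$ be the supremum of $\bar{\mathcal E}_N(\pi)$ over all input spaces, all $\mathcal H$ of VC dimension at most $d$, and all $\pi$ on $\mathcal H$.

In the lower bounds, $P$ is concentrated on a *blank point*, where all members of $\mathcal H$ agree. The source sample is then uninformative. Adjoining a blank point does not change the VC dimension.

## 3 Optimal Learner, Excess Risk, and Risk Bounds

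### 3.1 Optimal Learner

**Lemma 1.** *An optimal learner labels $x$ by $\operatorname{sgn}M_{n+1}(x)$, computed with $X_{n+1}=x$. Moreover,*
$$R^*_{m,n}=\tfrac12-\tfrac12\mathbb E|M_{n+1}(X_{n+1})|,$$
$$\mathcal E_n=\mathbb E\Big[|M_{n+1}(X_{n+1})|\,\mathbb 1\{\operatorname{sgn}M_n(X_{n+1})\ne\operatorname{sgn}M_{n+1}(X_{n+1})\}\Big].\tag{1}$$

Thus the vote loses when observing the test input would reverse the decision at that same input.

### 3.2 Excess Risk at a Single Sample Size

**Theorem 1.** *Let $n\ge1$.*

*(a) If $\pi$ is on a class of VC dimension at most $d$, then*
$$R(\mathscr V_{m,n})\le 2R^*_{m,n-1}+C\sqrt{d/n}.$$

*(b) For every $\epsilon>0$ there is a $\pi$ on a class of VC dimension at most $3$ with*
$$R(\mathscr V_{m,n})\ge1-\epsilon,\qquad R^*_{m,n}\le\epsilon .$$

Part (b) shows that $R^*_{m,n-1}$ cannot be replaced by $R^*_{m,n}$ in (a). Since $R^*_{m,n-1}\le1/2$, it also shows that the factor $2$ cannot be lowered. A vanishing bound on the excess risk that holds for all priors must therefore allow exceptional sample sizes.

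### 3.3 Average Excess Risk

The following is our main result.

**Theorem 2.** *For all $1\le d\le N$,*
$$c\sqrt{\frac dN}\;N^{-4/d}\;\le\;W(d,N)\;\le\;C\sqrt{\frac dN}\;N^{-1/(13d)}.\tag{2}$$
*With constants depending on $d$, and with $d\ge2$ in the lower bound,*
$$c_d\,N^{-\frac12-\frac1{2d-2}}\;\le\;W(d,N)\;\le\;C_d\,N^{-\frac12-\frac1{4d+6}}\log^2(2N).\tag{3}$$

The gain over $N^{-1/2}$ does not follow from stability of the posterior. Already when the sample is used to distinguish two coins of bias $\pm cN^{-1/2}$, the margin moves by order $N^{-1/2}$ per observation. The gain arises because (1) counts only movements across zero.

At a fixed point the margin is a bounded martingale, so such movements have bounded total cost. The difficulty is that the test input is new in each round and itself triggers the update. We show that an update at a test input of small margin is nearly a linear combination of the updates at earlier points of small margin, where the martingale bound applies.

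For the lower bounds, say that $\mathcal H$ *$\mu$-shatters* a finite set $B$ if the convex hull of $\mathcal H|_B$ contains $[-\mu,\mu]^B$. This is the notion behind the $\gamma$-VC dimension of Alon et al. (2023), who relate it to discrepancy.

**Theorem 3.** *Suppose $\mathcal H$ has a blank point and $\mu$-shatters $5N$ points. Then some $\pi$ on $\mathcal H$ has $\mathcal E_n(\pi)\ge\mu/2$ for every $n\le N$.*

**Corollary 1.** *The supremum of $\bar{\mathcal E}_N(\pi)$ over $\pi$ on $\mathcal H$ tends to zero if and only if $\mathcal H$ has finite VC dimension. If the dimension is at most $d$, then for every $\pi$ on $\mathcal H$, the bound $\mathcal E_n(\pi)\le n^{-1/2-1/(4d+7)}$ holds for a set of $n$ of density one.*

### 3.4 Examples

The computations for Examples 2 and 3 are in Appendix F.

**Example 1 (two classifiers).** The target domain is $\{x_+,x_-\}$. With probability $2/3$, $Q=\delta_{x_+}$ and $F=1$ on both points. Otherwise $Q=\delta_{x_-}$ and $F=-1$ on both. At $n=0$ the vote predicts $1$ everywhere, while the optimal learner reads the label from the test input. Hence $\mathcal E_0=1/3$, and $W(d,N)\ge1/(3N)$ for all $d\ge1$.

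**Example 2 (linear separators).** Affine halfspaces in $\mathbb R^s$ have VC dimension $s+1$, and they $\mu$-shatter $T$ points with $\mu=c_sT^{-1/2-1/(2s)}$. After adjoining a blank point, Theorem 3 gives the lower bound in (3).

**Example 3 (thresholds).** Thresholds on the line can $\mu$-shatter $T$ points only if $\mu=O(1/T)$. Theorem 3 therefore gives only a constant lower bound on their cumulative excess risk. Nevertheless, for all large $N$ there is a $\pi$ on thresholds with
$$\sum_{n<N}\mathcal E_n(\pi)\ge c\,(N/\log N)^{1/5}.$$
In this UDA class the posterior median performs a random walk, and each step is triggered by a target point next to the current median. So margin shattering does not account for all of the excess risk.

## 4 Concluding Remarks

A prior can make one additional target point decisive at any prescribed sample size. Finite VC dimension prevents this from happening often, however complicated the target distributions are. At most sample sizes, a single posterior over classifiers then suffices up to an excess risk of $o(n^{-1/2})$.

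The exact exponent for fixed $d$ remains open. By (3), the gain over $1/2$ lies between $1/(4d+6)$ and $1/(2d-2)$. For thresholds, the worst cumulative excess risk lies between $N^{1/5}$ and $N^{2/5}$, up to logarithms.

# Appendix

## A Summary of Notations

| Notation | Description |
|---|---|
| $S_n$ | Source sample and first $n$ target points |
| $\rho_n,\ M_n$ | Posterior of $F$ given $S_n$, and its mean function |
| $\Delta_n$ | The update $M_n-M_{n-1}$ |
| $\mathscr V_{m,n}$ | The posterior vote |
| $\mathcal E_n,\ \bar{\mathcal E}_N$ | Its excess risk, and the average over $n<N$ |
| $W(d,N)$ | Worst average excess risk at VC dimension $d$ |

## B Proof of Lemma 1

We have $\mathbb E[F(X_{n+1})\mid S_{n+1}]=M_{n+1}(X_{n+1})$. A learner's output $g$ depends only on $S_n$ and independent randomness. Its risk is therefore
$$\tfrac12-\tfrac12\mathbb E[g(X_{n+1})M_{n+1}(X_{n+1})].$$
This is minimized by matching signs, which the stated learner does. Taking $g=\operatorname{sgn}M_n$ and subtracting gives (1). $\square$

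## C Proof of Theorem 1

**(a)** Let $\psi(t)=\min\{1,(1-2t)_+\}$. The vote's error indicator at $x$ is at most $\psi(F(x)M_n(x))$.

The Rademacher average of $\mathcal H$ on $n$ points is at most $C\sqrt{d/n}$ and is unchanged by taking mixtures (Boucheron et al., 2005, Section 3). Since $\psi$ is $2$-Lipschitz, symmetrization and contraction, conditionally on $(Q,F)$, give
$$R(\mathscr V_{m,n})\le\mathbb E\,\frac1n\sum_{i=1}^n\psi\big(F(X_i)M_n(X_i)\big)+C\sqrt{d/n}.$$
All $n$ summands have the same expectation. With $t=|M_n(X_n)|$, the last has conditional expectation
$$\frac{1+t}2(1-2t)_++\frac{1-t}2\le1-t$$
given $S_n$. By Lemma 1, $\mathbb E(1-t)=2R^*_{m,n-1}$.

**(b)** Let $\mathbb F$ be a large finite field of characteristic two, and let $\chi:\mathbb F\to\{\pm1\}$ take each value equally often. We use the fact behind Shamir's (1979) secret sharing. For a uniform polynomial of degree less than $r$, the coefficient of degree $r-1$ is determined by $r$ values at distinct points, and is independent of any fewer.

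Draw a uniform polynomial of degree at most $n$, and let $b$ be $\chi$ of its coefficient of degree $n$. Let $Q$ be uniform on its graph in $\mathbb F^2$. Draw $z\sim Q$, and set $F(z)=-b$ and $F=b$ elsewhere. These classifiers cannot split four points two against two, so their VC dimension is at most $3$.

As $|\mathbb F|\to\infty$, the first coordinates of $X_1,\dots,X_{n+1},z$ are distinct with probability tending to one. On this event $S_{n+1}$ determines $b=F(X_{n+1})$. Hence $R^*_{m,n}\to0$.

Suppose $X_1,\dots,X_n$ have distinct first coordinates. Then $\mathbb E[b\mid S_n]=0$. If $x$ has a new first coordinate, exactly one of the $|\mathbb F|$ equally likely polynomials passes through $x$. Call its sign $b_x$. Then
$$M_n(x)=\mathbb E[b\mid S_n]-2\,\mathbb E[b\,\mathbb 1\{z=x\}\mid S_n]=-2b_x/|\mathbb F|^2.$$
At $x=X_{n+1}$ we have $b_x=b$, so the vote errs on the event above. $\square$

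## D Proof of the Upper Bounds in Theorem 2

Write $\Delta_n=M_n-M_{n-1}$ and $\delta_n=\Delta_n(X_n)$. A sign change at $X_n$ implies $|M_n(X_n)|\le|\delta_n|$. So (1) gives $\mathcal E_{n-1}\le\mathbb E|\delta_n|$ and, for every $\gamma>0$,
$$\mathcal E_{n-1}\le\mathbb E\big[\min(|\delta_n|,\gamma)\,\mathbb 1\{|M_n(X_n)|\le\gamma\}\big]+\mathbb E\big[|\delta_n|\,\mathbb 1\{|\delta_n|>\gamma\}\big].\tag{4}$$

Fix an integer $J\ge0$ and put $k=d2^J$. We bound the excess risk over one block of rounds, and $\sum_n$ ranges over $2k<n\le4k$.

### D.1 Approximation from prefixes

Livni and Singla (2026) use a hierarchy of label patterns on subsamples for chaining in online classification. We combine such a hierarchy with an entropy argument.

For $0\le j\le J$ and $h\in\mathcal H$, let $h_j$ be the first member of the countable subclass that agrees with $h$ on $X_1,\dots,X_{d2^j}$. Given these points, $h_j$ determines $h_{j-1}$. By Sauer's lemma it takes at most $(e2^j)^d$ values.

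We apply the bound of Blumer et al. (1989) to symmetric differences. The probability that two members of $\mathcal H$ agree on $\ell\ge d$ i.i.d. points but disagree on mass more than $t$ is at most $2(2e\ell/d)^{2d}2^{-t\ell/2}$. Conditioning on $Q$ and integrating in $t$ gives
$$\epsilon_j:=\mathbb E\sup_{h\in\mathcal H}Q(h\ne h_j)\le C(j+1)2^{-j}.\tag{5}$$

Let $\rho_n^j$ be the law of $h_j$ when $h\sim\rho_n$. The expected divergence $\mathbb E\,\mathrm{KL}(\rho_n^j\Vert\rho_{n-1}^j)$ equals the expected decrease in entropy in round $n$. Therefore
$$\sum_n\mathbb E\,\mathrm{KL}(\rho_n^j\Vert\rho_{n-1}^j)\le d(j+1).\tag{6}$$

Fix an integer $0\le a\le J$ and put $D=(e2^a)^d$. Split the update into a coarse and a fine part:
$$\Delta_n^{\rm c}(x)=\int h_a(x)\,(\rho_n-\rho_{n-1})(dh),\qquad\Delta_n^{\rm f}=\Delta_n-\Delta_n^{\rm c}.$$
By Pinsker's inequality and (6),
$$\sum_n\mathbb E\,\Delta_n^{\rm c}(X_n)^2\le2d(a+1).\tag{7}$$

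### D.2 The fine part

Fix an integer $1\le L\le k$. Let $G=\{k+1,\dots,k+L-1\}$ and $I=G\cup\{n\}$. In round $n$ we identify a function $u$ on $\mathcal X$ with the vector $(u(X_i))_{i\in I}$.

Swapping $X_i$ and $X_n$, for $i\in G$, preserves the joint law of $(F,S_n)$. It also leaves $\rho_n$ and all the maps $h\mapsto h_j$ unchanged. Call an $S_n$-measurable $I\times I$ matrix *equivariant* if each such swap exchanges the corresponding rows and columns.

**Lemma 2.** *For any equivariant orthogonal projections $\Gamma_n$,*
$$\sum_n\mathbb E\big|(\Gamma_n\Delta_n^{\rm f})_n\big|\le\Xi:=C\Big(\sqrt{dk}\,(a+1)2^{-a/2}+Ld(J+1)^2\Big).$$

*Proof.* Expand
$$h-h_a=\sum_{j=a+1}^J(h_j-h_{j-1})+(h-h_J).$$

Fix $j$ and set $u(h)=(\Gamma_n(h_j-h_{j-1}))_n$. Given $S_n$, this is a function of $h_j$, and $|u|\le2\sqrt L$. Equivariance and (5) give
$$\mathbb E\int u^2d\rho_n=\mathbb E\,u(F)^2=\frac1L\mathbb E\Vert\Gamma_n(F_j-F_{j-1})\Vert_2^2\le\frac1L\mathbb E\Vert F_j-F_{j-1}\Vert_2^2\le4(\epsilon_j+\epsilon_{j-1}).$$

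Let $\eta_n=\big\Vert\sqrt{\rho_n^j}-\sqrt{\rho_{n-1}^j}\big\Vert_2$, so that $\eta_n^2\le\mathrm{KL}(\rho_n^j\Vert\rho_{n-1}^j)$. The identity $s-t=2\sqrt s(\sqrt s-\sqrt t)-(\sqrt s-\sqrt t)^2$ yields
$$\Big|\int u\,d(\rho_n-\rho_{n-1})\Big|\le2\eta_n\Big(\int u^2d\rho_n\Big)^{1/2}+2\sqrt L\,\eta_n^2.$$
By Cauchy–Schwarz, (5) and (6), level $j$ contributes at most
$$C\sqrt{dk}\,(j+1)2^{-j/2}+2\sqrt L\,d(j+1)$$
over the block. The sum over $a<j\le J$ has the claimed size.

For the remainder, the entries of $\Gamma_n$ have absolute value at most one, so
$$|(\Gamma_n(h-h_J))_n|\le2\sum_{i\in I}\mathbb 1\{h(X_i)\ne h_J(X_i)\}.$$
Integrate each indicator against $\rho_n$ or $\rho_{n-1}$ and take expectations. If the posterior conditions on $X_i$, the result is $\Pr(F(X_i)\ne F_J(X_i))\le\epsilon_J$. The only other case is $i=n$ with $\rho_{n-1}$. There $X_n\sim Q$ given $(Q,S_{n-1})$, so the supremum in (5) again gives at most $\epsilon_J$. The remainder thus contributes at most $8kL\epsilon_J\le CLd(J+1)$. $\square$

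Take $a=0$, $L=1$ and $\Gamma_n=\mathrm{Id}$. Since $d(J+1)^2\le C\sqrt{dk}$, Lemma 2 and (7) give
$$\sum_n\mathcal E_{n-1}\le\sum_n\mathbb E|\delta_n|\le C\sqrt{dk}.\tag{8}$$

Now let $a$ and $L$ be general. One of the two parts of $\delta_n$ has absolute value at least $|\delta_n|/2$. Hence
$$|\delta_n|\mathbb 1\{|\delta_n|>\gamma\}\le2|\Delta_n^{\rm f}(X_n)|+4\Delta_n^{\rm c}(X_n)^2/\gamma .$$
By Lemma 2 with $\Gamma_n=\mathrm{Id}$ and by (7), the second term of (4) sums to at most
$$2\Xi+8d(a+1)/\gamma.\tag{9}$$

### D.3 Points of small margin

Let $A=\{i\in I:|M_n(X_i)|\le\gamma\}$. This set is defined by the posterior *after* the update, so it treats $X_n$ and the earlier points symmetrically. Let $\Pi_A$ be the coordinate projection onto $A$, and put
$$v=\Pi_A\Delta_n,\qquad V_n=\sum_{i\in G}\min(v_i^2,\gamma^2).$$
The first term of (4) is $\mathbb E\min(|v_n|,\gamma)$.

**Earlier points.** We use a smoothed discrete form of Tanaka's formula. Let $\phi(0)=\phi'(0)=0$ and $\phi''=\mathbb 1_{[-2\gamma,2\gamma]}$. Then $0\le\phi\le2\gamma$ on $[-1,1]$, and
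$$\phi(y)-\phi(x)-\phi'(x)(y-x)=\int_x^y(y-t)\phi''(t)\,dt\ge\tfrac12\min\big((y-x)^2,\gamma^2\big)\mathbb 1\{|y|\le\gamma\}.$$
For $i\in G$, the sequence $M_n(X_i)=\mathbb E[F(X_i)\mid S_n]$, $n\ge2k$, is a martingale. Substitute $x=M_{n-1}(X_i)$ and $y=M_n(X_i)$. The linear term has mean zero and the values of $\phi$ telescope. Summing over $i\in G$ gives
$$\sum_n\mathbb EV_n\le4\gamma L.\tag{10}$$

**The test input.** Let $\Pi$ be the orthogonal projection onto the span of $\{\Pi_Ah_a:h\in\mathcal H\}$. It is equivariant and has rank at most $D$. As in leave-one-out analyses of regression (Forster and Warmuth, 2002),
$$\mathbb E\,\Pi_{nn}=\mathbb E\operatorname{tr}\Pi/L\le D/L.\tag{11}$$

The matrix $\Gamma_n=\Pi_A-\Pi$ is an equivariant orthogonal projection, and it annihilates $\Delta_n^{\rm c}$. Hence $v=\Pi v+\Gamma_n\Delta_n^{\rm f}$. With $r_n=(\Gamma_n\Delta_n^{\rm f})_n$, coordinate $n$ of this identity reads
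$$(1-\Pi_{nn})v_n=\sum_{i\in G}\Pi_{ni}v_i+r_n.$$

We claim that
$$\min(|v_n|,\gamma)\le2\gamma\Pi_{nn}+V_n/\gamma+2|r_n|.\tag{12}$$
If $\Pi_{nn}>1/2$, or if $|v_i|>\gamma$ for some $i\in G$, the right side is at least $\gamma$. Otherwise, $\sum_i\Pi_{ni}^2=\Pi_{nn}$ and Cauchy–Schwarz give
$$|v_n|\le2\sqrt{\Pi_{nn}V_n}+2|r_n|\le\gamma\Pi_{nn}+V_n/\gamma+2|r_n|.$$
This proves (12). By (10), (11) and Lemma 2, the first term of (4) sums to at most
$$4\gamma kD/L+4L+2\Xi.\tag{13}$$

### D.4 Choice of parameters

Add (9) and (13), with $L=\lceil(kD)^{1/3}\rceil$ and $\gamma=1/L$. For every $0\le a\le J$ we obtain
$$\sum_n\mathcal E_{n-1}\le C\Big(\sqrt{dk}\,(a+1)2^{-a/2}+d(J+1)^2(kD)^{1/3}\Big).\tag{14}$$
If this $L$ exceeds $k$, then (14) holds trivially, since its left side is at most $2k$.

To prove (2), we show that each block contributes at most $C\sqrt d\,k^{1/2-1/(13d)}$. If $\log k<4d$, this follows from (8). Otherwise take the largest $a\ge0$ with $(e2^a)^d\le k^{1/4}$. Then $a\le J$ and $2^a\ge k^{1/(4d)}/(2e)$. Since $(a+1)2^{-a/2}\le C2^{-a/3}$, the first term of (14) is at most $C\sqrt{dk}\,k^{-1/(12d)}$. The second is at most $Ck^{5/12}\log^3k\le Ck^{1/2-1/13}$.

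The blocks with $2k<N$ cover the rounds $2d<n\le N$, and their bounds form a geometric series. The first $2d$ rounds contribute at most $2d\le C\sqrt d\,N^{1/2-1/(13d)}$, because $N\ge d$. Dividing by $N$ gives the upper bound in (2).

For (3), the blocks with $k<d^2$ contribute at most $C_d$. In the others take $a=\lfloor(\log_2k)/(2d+3)\rfloor\le J$. Both terms of (14) are then at most $C_dk^{(d+1)/(2d+3)}\log^2(2k)$. Summing over blocks completes the proof, since $\frac{d+1}{2d+3}=\frac12-\frac1{4d+6}$. $\square$

## E Proofs of the Lower Bounds and Corollary 1

### E.1 Proof of Theorem 3

Let $B$ be the $\mu$-shattered set. Draw a uniform subset $A\subset B$ of size $2N$, and let $Q$ be uniform on $A$. Given $A$, draw $F\in\mathcal H$ with mean $\mu$ on $A$ and mean $-\mu$ on $B\setminus A$.

After $j$ distinct target points have been seen, an unseen point lies in $A$ with posterior probability $(2N-j)/(5N-j)<1/2$. So the vote labels every unseen point $-1$. On the other hand, $M_{n+1}(X_{n+1})=\mu$ always. By (1),
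$$\mathcal E_n=\mu\Pr(X_{n+1}\text{ is unseen})\ge\mu\Big(1-\frac n{2N}\Big)\ge\frac\mu2.\qquad\square$$

### E.2 Proof of the lower bound in (2)

By separation of convex sets, $\mathcal H$ $\mu$-shatters $B$ if and only if
$$\max_{h\in\mathcal H}\langle w,h\rangle\ge\mu\Vert w\Vert_1\quad\text{for all }w\in\mathbb R^B.\tag{15}$$
In particular, it suffices that for every $\sigma\in\{\pm1\}^B$, some mixture $u$ of classifiers satisfies $\sigma_xu(x)\ge\mu$ on $B$.

For $d\le3$ the bound follows from Example 1. Let $d\ge4$ and $T=5N$. Dense random sign vectors are known to have a convex hull containing a large cube (Litvak et al., 2005). We use sparse vectors to keep the VC dimension small. Put
$$\alpha=c_0T^{-8/d},\qquad\beta=\sqrt{\frac{\alpha d}{8T}},\qquad\theta=\alpha+\beta,$$
where $c_0\le1/4$ is an absolute constant chosen below. Then $\beta\le1/4$ and $\theta\le1/2$. Draw $\xi^1,\dots,\xi^K\in\{0,1\}^T$ with independent Bernoulli($\alpha$) entries. Let $\mathcal H$ consist of the constant $1$ and the vectors $2\xi^i-1$.

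**Margin.** For $\sigma\in\{\pm1\}^T$, consider the product law with means $\theta+\beta\sigma_x\in\{\alpha,\alpha+2\beta\}$. Let $\Lambda_\sigma$ be its density with respect to the law of $\xi^1$. Then
$$\mathbb E\Lambda_\sigma^2\le\Big(1+\frac{4\beta^2}{\alpha(1-\alpha)}\Big)^T\le e^d.$$
Let $b=8e^d/\beta$ and $\Lambda'_\sigma=\min(\Lambda_\sigma,b)$. We have $\mathbb E(\Lambda_\sigma-\Lambda'_\sigma)\le e^d/b=\beta/8$, and hence
$$\mathbb E[\Lambda'_\sigma(\xi)\,\sigma_x(\xi_x-\theta)]\ge7\beta/8,\qquad\mathbb E\Lambda'_\sigma\le1.$$

Take $K=\lceil CTb^2/\beta^2\rceil$, so that $K\le CT^3e^{2d}\alpha^{-2}$. Apply Hoeffding's inequality and a union bound over $2^T(T+1)$ events. With probability at least $3/4$, the corresponding empirical averages are at least $\beta/2$ and at most $2$, for all $\sigma$ and $x$.

On this event, the average $u$ of the $\xi^i$ with weights proportional to $\Lambda'_\sigma(\xi^i)$ satisfies $\sigma_x(u_x-\theta)\ge\beta/4$. With $\lambda=1/(2-2\theta)\in[1/2,1]$, the mixture
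$$\lambda(2u-1)+(1-\lambda)\cdot1=2\lambda(u-\theta)$$
has sign $\sigma$ and margin at least $\beta/4$.

**VC dimension.** If $d+1$ points are shattered, the $d+1$ patterns with exactly one negative label come from distinct $\xi^i$. This happens for some set of points with probability at most $(TK\alpha^d)^{d+1}$. Since $d-2\ge d/2$,
$$TK\alpha^d\le CT^4e^{2d}\alpha^{d/2}=C(e^4c_0)^{d/2}\le1/2$$
for small enough $c_0$.

Thus some class of VC dimension at most $d$ $(\beta/4)$-shatters $5N$ points. Adjoin a blank point. Theorem 3 gives $W(d,N)\ge\beta/8\ge c\sqrt{d/N}\,N^{-4/d}$. $\square$

### E.3 Proof of Corollary 1

For finite VC dimension, convergence follows from (2). By (3), the number of $n<N$ that violate the stated bound is at most
$$C_dN^{1+\frac1{4d+7}-\frac1{4d+6}}\log^2(2N)=o(N).$$
For infinite VC dimension, take $5N+1$ shattered points and keep the classifiers that label the first one $1$. Theorem 3 applies to this subclass with $\mu=1$ and gives $\bar{\mathcal E}_N\ge1/2$. $\square$

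## F Computations in the Examples

### Example 2

This margin estimate is known (Alon et al., 2023) and rests on an inequality of Alexander (1990); see also Ball (1992). We include a short proof.

Take $T$ points in the unit ball with pairwise distances at least $r=c_sT^{-1/s}$. Let $h(x)=\operatorname{sgn}(\langle u,x\rangle-b)$, with $u$ uniform on the sphere and $b$ uniform on $[-1,1]$. Then $\mathbb E\,h(x)h(y)=1-\kappa_s|x-y|$ for some $\kappa_s>0$.

Use $|z|=c\int_0^\infty(1-e^{-|z|^2/t^2})\,dt$. If $\sum_xw_x=0$, then
$$\mathbb E\langle w,h\rangle^2=c\kappa_s\int_0^\infty\sum_{x,y}w_xw_ye^{-|x-y|^2/t^2}\,dt.$$
The Gaussian matrix is positive semidefinite for every $t$. For $t\le c_sr$, its off-diagonal row sums are at most $1/2$ by a packing bound, so its eigenvalues are at least $1/2$. Thus $\mathbb E\langle w,h\rangle^2\ge c_sr\Vert w\Vert_2^2$. On a finite set, halfspaces are closed under negation. Therefore
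$$\max_h\langle w,h\rangle\ge\mu_0\Vert w\Vert_1,\qquad\mu_0=c_s\sqrt{r/T}\le1.$$

For general $w$, let $\tau=|\sum_xw_x|$. Centering $w$ shows that the maximum is at least $\mu_0\Vert w\Vert_1-2\tau$. The constant classifiers show that it is at least $\tau$. Hence (15) holds with $\mu=\mu_0/3$. $\square$

### Example 3

**The UDA class.** Fix $K\ge1$ and let $B=2\lceil CK^2\log(2K)\rceil$. Take $\mathbb F$ and $\chi$ as in Appendix C. For each *cell* $j\in\{-K,\dots,K\}$ and *stage* $t\in\{1,\dots,K^2\}$, draw an independent uniform polynomial $a_{j,t}$ of degree less than $tB$. Let $\xi_{j,t}$ be $\chi$ of its coefficient of degree $tB-1$. Define
$$\omega_0=0,\qquad\omega_t=\omega_{t-1}+\xi_{\omega_{t-1},t}\,\mathbb 1\{|\omega_{t-1}|<K\}.$$
This is a simple random walk stopped at $\pm K$.

A target point is a tuple $(j,u,(a_{j,t}(u))_t)$, with $j$ and $u\in\mathbb F$ uniform and independent. Encode the tuples of cell $j$ injectively as points of the interval $(j,j+1)$. Given the polynomials, draw a threshold $F$ at an integer in $[-K,K+1]$ so that its mean on cell $j$ is
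$$\frac{j-\omega_{K^2}+1/2}{2K+1}.$$
This is possible because these means increase with $j$ and lie in $[-1,1]$. The point $K+2$ is blank.

Given the sample, $\xi_{j,t}$ is known if cell $j$ contains at least $tB$ distinct points. All remaining signs are independent and uniform.

**Timing.** Let $n_t=(t+\frac12)B(2K+1)$ for $0\le t\le K^2$. Consider the event that the first $n_{K^2}$ values of $u$ are distinct and that, at each time $n_t$, every cell count lies strictly between $tB$ and $(t+1)B$.

By the Chernoff bound, each count condition fails with probability at most $2e^{-B/(24K^2)}$. For large $C$ and $\mathbb F$, the event therefore has probability at least $1/2$. It depends only on the pairs $(j,u)$, so it is independent of the walk.

**Excess risk.** On this event, let $n$ be the round in which cell $\omega_{t-1}$ receives its $(tB)$-th point. Then $n_{t-1}<n\le n_t$. Just before and just after this round, all signs of earlier stages are known and none of later stages is known. So the posterior mean of $\omega_{K^2}$ changes from $\omega_{t-1}$ to $\omega_t$.

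If the walk steps up, the margin at $X_n$ changes from $1/(4K+2)$ to $-1/(4K+2)$. Each upward step thus contributes $1/(4K+2)$ in (1).

Let $\tau$ be the number of steps the walk takes. Then $\mathbb E\tau=\mathbb E\omega_{K^2}^2\ge K^2\Pr(|\omega_{K^2}|=K)$. Also $\mathbb E\tau\ge K^2\Pr(|\omega_{K^2}|<K)$. Hence $\mathbb E\tau\ge K^2/2$, and the expected number of upward steps is at least $K^2/4$. It follows that
$$\sum_{n<n_{K^2}}\mathcal E_n\ge\frac{K^2}{8(4K+2)}\ge cK.$$
Since $n_{K^2}\le CK^5\log(2K)$, taking $K=\lfloor c(N/\log N)^{1/5}\rfloor$ proves the claim. $\square$
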